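# How Many Devices Halve the Memory? A Depth Trichotomy for Approximating Mean-Aggregation GNNs on Induced Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) are often applied to graphs that do not fit on one device. Subgraph-level methods such as SUGAR give each device an induced subgraph, let the subgraphs overlap, and exchange no messages. We determine how much memory any such method can save in the worst case, if it must reproduce the outputs of a fixed network to mean error $\varepsilon$. For mean aggregation, 1-Lipschitz updates of any width, features in the unit ball and large graphs, there are three regimes. With one layer, $O(\varepsilon^{-2})$ devices suffice to halve the number of nodes per device. With two layers, $\exp\exp(\tilde\Theta(1/\varepsilon))$ devices are necessary and sufficient. With three or more layers, some device may have to store a $1-O(\varepsilon)$ fraction of the nodes, however many devices there are. Given unlimited devices, the optimal subgraph size for two layers is $\exp(\Theta(\varepsilon^{-2}\ln(1/\varepsilon)))$, whereas neighbor sampling needs polynomially many nodes. Under symmetric normalization recomputed on each subgraph, two layers can already force a $1-O(\sqrt\varepsilon)$ fraction. The lower bounds hold even if the partitioner knows the features and the weights.

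## I. Introduction

Graphs describe relational data such as citations, purchases and social ties. A GNN computes the representation of a node by repeatedly aggregating over its neighbors [2], [3]. These dependencies make a large graph hard to process on devices with little memory and unreliable links.

Xue, Yang, Yang and Marculescu address this setting with SUGAR [1]. They partition the $N$ nodes among $K$ devices, optionally enlarge each part, and run the GNN on each induced subgraph in isolation. Their complexity analysis anticipates as little as $1/K$ of the original memory per device. Their error analysis bounds the output error at fixed weights by the error in the normalized adjacency matrix.

These two analyses are not linked: they do not say how much memory a given accuracy requires. One might hope that better partitions and enough overlap give accuracy $\varepsilon$ with $O_\varepsilon(N/K)$ nodes per device. Neighbor sampling supports this hope, since it approximates each output from a number of nodes independent of the graph [4].

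In this work, we show that the hope is justified for one layer and fails from two layers on. We consider a fixed network shared by all devices, with mean aggregation, 1-Lipschitz updates and bounded features. All bounds are for the worst case over large graphs and such networks. We contribute the following results:

- **One layer.** Storing a fraction $p\le1/200$ of the nodes per device takes $\Theta(1/(p\varepsilon^2))$ devices.
- **Two layers.** Halving the memory takes $\exp\exp(\tilde\Theta(1/\varepsilon))$ devices. For $p$ small in terms of $\varepsilon$, the number is $p^{-\kappa}$ with $\ln\kappa=\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$.
- **Three or more layers.** For a ReLU network of width two on a sparse graph, no number of devices saves more than an $O(\varepsilon)$ fraction of the memory. At fixed depth, two devices achieve a saving of this order on every instance.
- **Symmetric normalization.** For the graph convolutional network (GCN) analyzed in [1], normalized on each subgraph, two layers can limit the saving to $O(\sqrt\varepsilon)$.

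Section II reviews earlier work. Section III states the results and describes the constructions. Section IV compares the regimes, and Section V concludes. The proofs are in the Appendix.

## II. Related Work

Three lines of research are closest to ours.

### A. Subgraph-level methods

Angerd et al. [5] add sampled outside nodes to each partition and find experimentally that a small overlap restores accuracy. The shaDow-GNN method [6] extracts a bounded subgraph for each target and can ensemble several of them. Ramezani et al. [7] prove a convergence bound for training without cut edges, which contains a residual term that does not decay. We are not aware of an earlier lower bound covering all choices of overlapping induced subgraphs.

### B. Neighbor sampling

Sato, Yamada and Kashima [4] show that $\tilde O(\varepsilon^{-2L})$ queries approximate one output of an $L$-layer Lipschitz network, and that $\Omega(\varepsilon^{-2})$ are needed for one layer. Their lower bounds concern algorithms that have not seen the input. Ours apply to a partitioner that has seen all of it. Our two-layer upper bound gives each node one random label shared by all neighborhoods. This is classical coordinated sampling, which is used for GNNs in LABOR [8].

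### C. Graph limits

Small subgraphs are known to suffice in the dense graphon setting [9] and, under further assumptions, for locally convergent graph sequences [10]. Our examples mix very different degrees under degree normalization, which neither theory covers. They show that size-independent output guarantees cannot extend to all graphs.

## III. Our Proposed Constructions

### A. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $N$ nodes. Let $\Gamma(v)$ consist of $v$ and its neighbors, and put $d_v=|\Gamma(v)|$. The features satisfy $\|x_v\|\le1$ in the Euclidean norm. A device that stores $S\subseteq\mathcal V$ computes, for $v\in S$,

$$h_v^{(0)}(S)=x_v,\qquad h_v^{(l)}(S)=\phi_l\Big(\operatorname*{avg}_{u\in\Gamma(v)\cap S}h_u^{(l-1)}(S)\Big),\qquad z_v(S)=h_v^{(L)}(S).$$

Each $\phi_l$ is a 1-Lipschitz map between Euclidean spaces of arbitrary dimension. An *instance* consists of the graph, the features and these maps. By induction, any two values that can occur in the same layer are at distance at most 2.

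An *assignment* to $K$ devices consists of sets $\mathcal V_1,\dots,\mathcal V_K$ covering $\mathcal V$ and weights $\lambda_{vk}\ge0$. We require $\sum_k\lambda_{vk}=1$, and $\lambda_{vk}=0$ unless $v\in\mathcal V_k$. Its *load* is $\max_k|\mathcal V_k|$, and its *error* is

$$\frac1N\sum_{v}\Big\|\sum_k\lambda_{vk}\,z_v(\mathcal V_k)-z_v(\mathcal V)\Big\|.$$

SUGAR averages uniformly over the devices that hold $v$. General weights also let a device store nodes purely as context. Our lower bounds allow any weights, and our upper bounds use one device per node. The assignment may depend on the whole instance.

We study two quantities:

- $K_L(p,\varepsilon)$ is the least $K$ such that every $L$-layer instance with sufficiently many nodes has a $K$-device assignment of load at most $pN$ and error at most $\varepsilon$.
- $B_L(\varepsilon)$ is the least load that permits error at most $\varepsilon$ on every $L$-layer instance, with no limit on the number of devices.

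Either may be infinite. Throughout, $\varepsilon>0$ is below a small absolute constant, and $c,C>0$ and all implied constants are absolute.

### B. Theoretical Basis

**One-layer Analysis.** The $1/K$ scaling is attainable, with an overhead of order $\varepsilon^{-2}$.

**Theorem 1.** *For $p\le1/2$, we have $K_1(p,\varepsilon)\le C/(p\varepsilon^2)$. For $p\le1/200$, we have $K_1(p,\varepsilon)\ge c/(p\varepsilon^2)$. Moreover, $B_1(\varepsilon)=\Theta(\varepsilon^{-2})$.*

**Two-layer Analysis.** Every memory fraction is still attainable, at a much higher cost.

**Theorem 2.** *For $p\le1/2$, write $K_2(p,\varepsilon)=p^{-\kappa}$.*

1. *$\ln\kappa\le C\min\{\varepsilon^{-1}\ln(1/p),\ \varepsilon^{-2}\}\ln(1/\varepsilon)$.*
2. *$K_2(1/2,\varepsilon)\ge\exp\exp(c/\varepsilon)$.*
3. *There is $p_0(\varepsilon)>0$ such that $\ln\kappa=\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$ for all $p\le p_0(\varepsilon)$.*
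4. *$\ln B_2(\varepsilon)=\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$.*

**Multi-layer Analysis.** From three layers on, additional devices cannot bring the load below $(1-O(\varepsilon))N$.

**Theorem 3.** *Let $L\ge3$. There are arbitrarily large instances, with average degree below 5, scalar features and a fixed ReLU network of width two with biases, in which all full-graph outputs are zero and*

$$z_v(S)\ge\frac{1-|S|/N}{14400}\qquad\text{for all }S\subseteq\mathcal V\text{ and }v\in S.$$

*Hence $B_L(\varepsilon)=\infty$, and $K_L(p,\varepsilon)=\infty$ for $p<1-14400\varepsilon$. Conversely, $K_L(p,\varepsilon)\le2$ for $p>1-\varepsilon/(6L)$.*

**Symmetric Normalization.** Let $\hat A_S$ have entry $(|\Gamma(u)\cap S|\,|\Gamma(v)\cap S|)^{-1/2}$ for $u,v\in S$ with $u\in\Gamma(v)$, and zeros elsewhere. Define load and error as before.

**Theorem 4.** *Consider the two-layer GCN $Z(S)=\hat A_S\,\mathrm{ReLU}(\hat A_SX_S)$, where $X_S$ lists the features on $S$. For every $p\in(0,1)$, there are arbitrarily large graphs of average degree below 5, with two-dimensional features in the unit ball, on which every assignment of load at most $pN$ has error at least $10^{-5}(1-p)^2$. This holds for any number of devices.*

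### C. Graph Constructions

In an induced subgraph, a node stored for the sake of one neighborhood also counts in every other neighborhood that contains it. Three constructions exploit this.

**a) Nested Neighborhoods.** Suppose that the neighbors of a target have nested neighborhoods, each much larger than the last. The sample kept for each must outnumber the samples kept for its predecessors, so the sample sizes multiply. Accuracy $\varepsilon$ can force $\Omega(\varepsilon^{-2})$ such steps, each with ratio $\Omega(1/\varepsilon)$.

**b) Balancing.** We draw the nested neighborhoods from a small common pool. Other neighbors of the target compare the stored fraction of the pool with the stored fraction of a large set of nodes. A device that omits much of the graph must then omit much of the pool. It can hold the exponentially large samples of only a doubly exponentially small fraction of the targets.

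**c) A Hub over an Expander.** A hub adjacent to all nodes averages over everything that a device stores. If the rest of the graph is an expander, many stored nodes have lost a neighbor unless almost all nodes are stored. The first layer detects these losses, the second collects them at the hub, and the third passes them to every node.

### D. Subgraph-level Local Training

Theorem 3 also affects parameter averaging. In its instances, set all labels to zero, freeze the network, and train an additive output bias $\theta$ under the loss $\frac12(z+\theta)^2$. The full-graph loss is $\theta^2/2$.

A device's optimal bias is minus a weighted mean of its outputs, for any nonnegative weighting of its local loss. At load $pN$, this bias is at most $-(1-p)/14400$. Every average of the local optima therefore has a full-graph gradient of magnitude at least $(1-p)/14400$, regardless of the number of devices or partitions.

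### E. Putting it all together

The two-layer upper bound is attained by a simple scheme:

1. Give each device an independent random set that contains each node with probability $p/2$.
2. Add $\lceil2/p\rceil$ devices holding a balanced partition, so that every node is covered.
3. Assign each node to the device that computes its output most accurately.

The last step uses the full-graph outputs, so this is an existence result. The analysis builds an accurate subgraph for each target by raising the sampling rates of a few nodes. It then shows that uniform sampling produces such a subgraph with probability bounded below independently of $N$.

## IV. Scalability Analysis

Table I compares the regimes for mean aggregation.

**Table I.** Worst-case resources for mean error $\varepsilon$ at fixed depth.

| Layers | Devices needed to halve the load | Nodes per device, with unlimited devices | Neighbor samples per target (cf. [4]) |
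|---|---|---|---|
| 1 | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| 2 | $\exp\exp(\tilde\Theta(1/\varepsilon))$ | $\exp(\Theta(\varepsilon^{-2}\ln(1/\varepsilon)))$ | $O(\varepsilon^{-4})$ |
| $L\ge3$ | no number suffices | $(1-\Theta_L(\varepsilon))N$ | $O_L(\varepsilon^{-2L})$ |

The last column holds in any width, because $b$ independent samples per aggregation add at most $2/\sqrt b$ to the expected error in each layer. The gap between the last two columns is thus the cost of using one unweighted induced subgraph in all layers.

Our lower bounds do not cover devices that reweight edges, mask edges by layer, or store precomputed embeddings. They also do not bound the test accuracy of separately retrained models, and they are consistent with the benchmark results of [1]. The one-layer and two-layer examples use general Lipschitz updates whose width grows polynomially in $1/\varepsilon$.

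## V. Conclusion

For reproducing a fixed mean-aggregation network on arbitrary graphs, induced subgraphs give memory proportional to $1/K$ only at depth one. Halving the memory takes doubly exponentially many devices at depth two and can be impossible at depth three. A logarithmic gap remains: we have placed $\ln\ln K_2(1/2,\varepsilon)$ between $c/\varepsilon$ and $C\varepsilon^{-1}\ln(1/\varepsilon)$.

# Appendix

## I. Preliminaries

### A. Notations and standard tools

Write $[r]=\{1,\dots,r\}$ and $a_+=\max\{a,0\}$, and let $e_i$ denote standard basis vectors. A *$q$-sample* of a set contains each element independently with probability $q$. We use three standard facts.

- The average of $k$ independent $[0,1]$ variables exceeds its mean by $\delta$ or more with probability at most $e^{-2k\delta^2}$. The same holds for $k$ draws without replacement [11].
- A sum of independent indicators with mean $\mu$ is at least $a$ with probability at most $(e\mu/a)^a$.
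- For every $\delta>0$, there are arbitrarily large 3-regular graphs whose second adjacency eigenvalue is at most $2\sqrt2+\delta$ [12].

### B. Contaminated samples

**Lemma 1.** *Let $(y_w)_{w\in\Gamma}$ be vectors at pairwise distance at most 2. Let $I$ be a $q$-sample of $\Gamma$, put $m=q|\Gamma|>0$, and let $J\subseteq\Gamma$ be a nonempty random set that may depend on $I$. Then*

$$\mathbb E\|\operatorname{avg}_Jy-\operatorname{avg}_\Gamma y\|\le\frac4{\sqrt m}+\frac{4\,\mathbb E|I\triangle J|}{m}.$$

*If $|I\triangle J|\le2$ always, the left side is at most $8/\sqrt m$.*

*Proof.* Translate so that $\operatorname{avg}_\Gamma y=0$. Then $\|y_w\|\le2$. For $a=\operatorname{avg}_Jy$ we have $ma=\sum_Jy_w+(m-|J|)a$, so

$$m\|a\|\le\Big\|\sum_Iy_w\Big\|+2\big|m-|I|\big|+4|I\triangle J|.$$

The second moments of $\|\sum_Iy_w\|$ and $m-|I|$ are at most $4m$ and $m$. This proves the first claim. The second follows from it when $m\ge4$, and from $\|a\|\le2$ otherwise. ∎

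## II. Proof of Theorem 1

### A. Upper bounds

Put $b=(24/\varepsilon)^2$ and $q_j=2^{-j}$. Let $J$ be the first index with $q_J\le p/2$. Place $v$ in class $O_j$ for the largest $j\le J$ with $q_jd_v\ge b$, or in $O_0$ if there is none. If $j<J$, then $q_jd_v<2b$ on $O_j$.

Split $O_j$ uniformly at random into

$$k_j=\Big\lceil\frac{\sqrt b}{q_j}+\frac{12b|O_j|}{pN}\Big\rceil$$

groups whose sizes differ by at most one. Summing a geometric series gives $\sum_jk_j=O(b/p)$. Each group $U$ is assigned to a device that stores $U$ and a $q_j$-sample of $\bigcup_{v\in U}\Gamma(v)$.

We have $|U|\le pN/(12b)+1$. Given the groups, a device stores in expectation at most $(1+2b)|U|$ nodes if $j<J$, and at most $|U|+pN/2$ if $j=J$. Both are below $2pN/3$ for large $N$. By Hoeffding's inequality, the load is at most $pN$ with probability $1-o(1)$.

Nodes of $O_0$ have no error. For $v\in O_j$ with $j\ge1$, put $m=q_jd_v\ge b$. Any other node joins the group of $v$ with probability at most $1/k_j$. The group therefore adds at most $1+m/\sqrt b$ nodes to the sample of $\Gamma(v)$ in expectation. Lemma 1 bounds the expected error by $12/\sqrt b=\varepsilon/2$. By Markov's inequality, some outcome has error at most $\varepsilon$ and load at most $pN$.

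For $B_1$, give $v$ its own device, holding $v$ and a $\min\{1,b/d_v\}$-sample of $\Gamma(v)$. The expected size is at most $b+1$, and the expected error is at most $\varepsilon/3$. Some outcome is within a factor 3 of both bounds.

### B. Lower bounds

Let $D=\lfloor(13\varepsilon)^{-2}\rfloor\ge32$, and let $n$ be a large multiple of $D$. Take $n$ targets with feature $0$, and $D$ classes of $n/D$ nodes, with feature $e_i$ on class $i$. Join each target to one independent uniform node in each class. Let $\phi_1(y)=\|y-\mathbf 1/(D+1)\|$.

A target has true output zero. On a device that lacks at least half of its neighbors, its output is at least $\sqrt{D/2}/(D+1)>4\varepsilon$. If the error is at most $\varepsilon$, then at least $n/2$ targets have a prediction of at most $4\varepsilon$. Each of them lies on a device holding more than $D/2$ of its neighbors. In particular, $B_1(\varepsilon)\ge D/2$.

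Let $p\le1/200$ and $t=\lceil32pn/D\rceil$. Fix $t$ targets and a set of at most $pN=2pn$ class nodes. The number of edges between them has mean at most $2pDt$. It reaches $Dt/2$ with probability at most $(4ep)^{Dt/2}\le p^{Dt/4}$. The number of such pairs of sets is at most

$$(en/t)^t\,(e/(2p))^{2pn}\le(D/p)^t\,p^{-4pn}\le p^{-Dt/16}\,p^{-Dt/8}.$$

So there is a graph in which no such pair spans $Dt/2$ edges. On it, each device accounts for at most $t-1$ of the $n/2$ targets above. Hence $K\ge D/(64p)$. ∎

## III. Upper Bounds in Theorem 2

In Subsections A and B, fix $b\ge4$ and $p\in[0,1/2]$, and put

$$R=b^{3/2},\qquad t=\min\{3b,\ 1+2\sqrt b\ln(1/p)\},\qquad s=5bR^t.$$

For $p=0$, read $t=3b$.

### A. Compatible sampling rates

**Lemma 2.** *Let $0<q\le1$ with $q\ge p$, and let $0<d_1\le\dots\le d_k$ with $k\le3b$. There are positive rates $q_i\in[p,q]$ such that, with $m_i=q_id_i$:*

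1. *If $q_i<q$, then $m_i\ge R$.*
2. *For all $i,j$, either $q_j\le(1+2/\sqrt b)\,q_i$ or $m_j\le m_i/R$.*
3. *If $q_i>p$, then $m_i\le R^t$.*

*Proof.* Replacing every $q_i$ by $\max\{q_i,p\}$ preserves the three properties. It therefore suffices to find rates in $(0,q]$.

If $t=3b$, take $q_i=\min\{q,\min_{l\le i}R^l/d_l\}$. Then $m_i\le R^i$, which gives (3). If $q_i<q$, then $q_i=R^l/d_l$ for some $l\le i$, so $m_i\ge R^l$. This gives (1). If $q_j>q_i$, this $l$ exceeds $j$, so $m_i\ge R^{j+1}\ge Rm_j$. This gives (2).

Otherwise, put $\gamma=1/(2\sqrt b\ln R)\le1/2$ and take

$$q_i=q\min\{1,(R/(qd_i))^\gamma\}.$$

If $q_i<q$, then $m_i=(qd_i)^{1-\gamma}R^\gamma\ge R$. If $q_i>p$, then $m_i\le qd_i<Rp^{-1/\gamma}=R^t$.

For (2), we may assume $d_j<d_i$, in which case $q_j/q_i\le(d_i/d_j)^\gamma$. If $d_i/d_j\le R^2$, this is at most $e^{1/\sqrt b}\le1+2/\sqrt b$. If not, $m_j/m_i\le(d_j/d_i)^{1-\gamma}\le1/R$. ∎

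### B. An accurate subgraph for one target

Define

$$\alpha_v=\sum_{u\in\Gamma(v)}(d_ud_v)^{-1/2},\qquad\beta_v=\frac{53+8\alpha_v}{\sqrt b}.$$

Since $(d_ud_v)^{-1/2}\le(1/d_u+1/d_v)/2$, we have $\sum_v\alpha_v\le N$. Thus the mean of $\beta_v$ is at most $61/\sqrt b$.

**Lemma 3.** *In a two-layer instance, call $S$ accurate for $v$ if $v\in S$ and $\|z_v(S)-z_v(\mathcal V)\|\le4\beta_v$. If $p=0$, every $v$ has an accurate set of size at most $4s$. If $p>0$, a $p$-sample of $\mathcal V$ is accurate for $v$ with probability at least $p^{4s}/2$.*

*Proof.* **Construction.** Put $q=\min\{1,\max\{p,b/d_v\}\}$ and $m=qd_v$. Then $q<1$ implies $m\ge b$, and $q>p$ implies $m\le b$. Give the nodes independent uniform labels $\xi_w\in(0,1)$, and let

$$T=\{v\}\cup\{w:\xi_w\le q\},\qquad A=T\cap\Gamma(v).$$

Choose rates $q_u$ for $u\in A$, as a function of $A$:

- If $q=p$, set every $q_u=q$.
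- If $q>p$ and $|A|\le3b$, apply Lemma 2 to $(d_u)_{u\in A}$.
- Otherwise declare a *failure* and set every $q_u=p$.

By Chebyshev's inequality, failure has probability at most $1/b$. Write $m_u=q_ud_u$.

Set $\pi_v=1$, and $\pi_w=q$ on the rest of $\Gamma(v)$. For $w\notin\Gamma(v)$, set

$$\pi_w=\max\big(\{p\}\cup\{q_u:u\in A,\ w\in\Gamma(u)\}\big).$$

Let $S=\{w:\xi_w\le\pi_w\}$, so that $S\cap\Gamma(v)=A$. Let $k(S)$ count the nodes of $S$ with $\pi_w>p$. Property (3) gives

$$\mathbb E\,k(S)\le1+b+3bR^t\le s.$$

**Error.** Let $E_u(S)=\|\operatorname{avg}_{\Gamma(u)\cap S}x-\operatorname{avg}_{\Gamma(u)}x\|$. Since the updates are 1-Lipschitz,

$$\|z_v(S)-z_v(\mathcal V)\|\le\big\|\operatorname{avg}_Ah^{(1)}(\mathcal V)-\operatorname{avg}_{\Gamma(v)}h^{(1)}(\mathcal V)\big\|+\operatorname*{avg}_{u\in A}E_u(S).$$

The first term vanishes if $q=1$. Otherwise Lemma 1 bounds its expectation by $8/\sqrt b$. Failure contributes at most $2/b\le1/\sqrt b$ to the expectation of the second term. Outside failure, there are two kinds of nodes $u$.

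*Nodes with $q_u=q$.* Here $\Gamma(u)\cap S=\Gamma(u)\cap T$, so these nodes contribute at most $F=\operatorname{avg}_{u\in A}E_u(T)$. If $q=1$, then $F=0$. Otherwise we use

$$mF\le\sum_{u\in A}E_u(T)+2\big|m-|A|\big|.$$

Given $u\in A$, the set $\Gamma(u)\cap T$ is a $q$-sample with $u$ and $v$ added. Lemma 1 then gives $\mathbb E[E_u(T)\mid u\in A]\le8/\sqrt{qd_u}$. Bounding the term $u=v$ by 2, we obtain

$$\mathbb EF\le\frac1m\Big(2+q\sum_{u\in\Gamma(v)}\frac8{\sqrt{qd_u}}+2\sqrt m+2\Big)\le\frac{4+8\alpha_v}{\sqrt b}.$$

*Nodes with $q_u<q$.* These occur only when $m\le b$ and $|A|\le3b$, and they satisfy $m_u\ge R$. Condition on $A$. Form a $q_u$-sample $I$ of $\Gamma(u)$, using the labels $\xi_w$ outside $\Gamma(v)$ and fresh labels inside it. We bound the expected size of $I\triangle(\Gamma(u)\cap S)$ in three parts:

- Nodes in $\Gamma(v)$ contribute at most $|A|+m\le4b\le4m_u/\sqrt b$.
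- Other nodes with $\pi_w\le(1+2/\sqrt b)q_u$ contribute $\pi_w-q_u$ each, and at most $2m_u/\sqrt b$ in total.
- Each remaining node lies in some $\Gamma(u')$ with $u'\in A$ and $\pi_w=q_{u'}$. Property (2) gives $m_{u'}\le m_u/R$. These nodes contribute at most $3bm_u/R=3m_u/\sqrt b$.

Lemma 1 now gives $\mathbb E[E_u(S)\mid A]\le40/\sqrt b$.

Adding the four contributions shows that the expected error is at most $\beta_v$. By Markov's inequality, with probability at least $1/2$ the set $S$ is accurate and $k(S)\le4s$. If $p=0$, then $k(S)=|S|$, and the first claim follows.

**Comparison with uniform sampling.** Let $p>0$. We use a standard change of measure. A possible outcome $S_0$ determines $A$, and hence all $\pi_w\in[p,1]$. Revealing $\Gamma(v)$ first gives

$$\Pr(S=S_0)=\prod_{w\in S_0}\pi_w\prod_{w\notin S_0}(1-\pi_w)\le p^{-k(S_0)}\,p^{|S_0|}(1-p)^{N-|S_0|}.$$

Summing over accurate sets with $k(S_0)\le4s$ proves the second claim. ∎

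### C. From one target to all targets

Take $b=(490/\varepsilon)^2$. With $p=0$, give every node its own accurate set. The error is at most $244/\sqrt b<\varepsilon$. Hence $B_2(\varepsilon)\le20bR^{3b}$, which is the upper bound in part 4.

For a load budget $pN$, apply Lemma 3 at rate $p/2$. Use the scheme of Section III-E with $\lceil2(2/p)^{4s}\ln b\rceil$ random sets. A node has no accurate set among them with probability at most $1/b$. The expected error is therefore at most $244/\sqrt b+2/b\le\varepsilon/2$.

The number of devices does not depend on $N$, so the load is at most $pN$ with probability $1-o(1)$. Some outcome thus has this load and error at most $\varepsilon$. It uses $p^{-O(s)}$ devices, where

$$\ln s=O\big(\min\{b,\sqrt b\ln(1/p)\}\ln b\big).$$

This proves part 1 and the upper bound in part 3. ∎

## IV. Lower Bounds in Theorem 2

Put $\eta=160\varepsilon$. Fix $K$, $p$, and integers $r\ge50$ and $Q\ge2$ to be chosen later.

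### A. The graph

Let $m$ be a multiple of $r$ that is large in terms of $K,p,r,Q$. The graph has three parts:

- A *pool* of $m$ nodes is divided into equal classes $P_1,\dots,P_r$. Nodes of $P_i$ have feature $e_i$.
- A *bulk* of $36rn$ nodes has feature $e_*$.
- Each of $n$ *gadgets* has $r$ *targets* and $r$ *balancers* with feature $0$, and $r$ *probes* $u_1,\dots,u_r$ with feature $e_0$.

Each gadget comes with sets $W_i\subseteq P_i$ of size $rQ^i$ and a set $Y$ of $m$ bulk nodes. Its edges are as follows:

- Every target is adjacent to all probes and balancers of the gadget.
- The probes form a clique, and $u_i$ is adjacent to all of $W_1\cup\dots\cup W_i$.
- Every balancer is adjacent to the whole pool and to $Y$.

Let $n$ be an arbitrarily large multiple of both $m$ and the number of possible tuples $(W_1,\dots,W_r)$. Use every tuple equally often. Note that $N\le40rn$.

We choose the sets $Y$ to have the following property.

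**(P)** For every subset $S$ of the bulk with density at most $10p/9$, fewer than $n/(2K)$ gadgets have $|S\cap Y|>11pm/9$.

To obtain it, divide the bulk into $m$ equal parts, and let each $Y$ take one independent uniform node from each part. For fixed $S$, a gadget exceeds the threshold with probability at most $e^{-2mp^2/81}$. A union bound over $S$ and over sets of gadgets shows that (P) fails with probability at most

$$2^{(36r+1)n}\,e^{-mp^2n/(81K)}.$$

This is less than 1 for large $m$.

### B. The network

The *profile* of a node is the mean feature over its stored closed neighborhood. In the full graph, let $c_0$, $c_i$ and $c_*$ be the profiles of a target, the probe $u_i$ and a balancer. They are the same for all gadgets, and:

- $c_0$ is a multiple of $e_0$.
- For $i\in[r]$, we have $c_i(i)\ge1/2$, with equality if $Q=2$. Also $c_i(j)=Q^{j-i}c_i(i)$ for $0\le j\le i$, and the other coordinates vanish.
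- $c_*(*)=m/(2m+r+1)\ge0.495$.

These profiles are at pairwise $\ell_\infty$ distance at least $1/3$. Let $g(y)$ be the $\ell_\infty$ distance from $y$ to the nearest of them, and put

$$f_i(y)=\big(\tfrac16-\|y-c_i\|_\infty\big)_+\qquad(i\in[r]\cup\{*\}).$$

At most one $f_i(y)$ is positive. If $f_i(y)>0$ and $f_j(y')>0$ with $i\ne j$, then $f_i(y)+f_j(y')\le\|y-y'\|_\infty$. Hence the vector-valued map $f$ is 1-Lipschitz. Define

$$\phi_1(y)=\tfrac12(g(y),f(y)),\qquad\phi_2(h)=\big\|h-\tfrac12(0,\tau)\big\|,$$

where $\tau_i=1/(6(2r+1))$ for $i\in[r]$ and $\tau_*=r/(6(2r+1))$. Both maps are 1-Lipschitz, and every target has true output zero.

### C. What an accurate device must store

Say that $S$ *serves* a gadget if one of its targets $v\in S$ has $z_v(S)\le80\varepsilon$. With bars denoting averages over $\Gamma(v)\cap S$, this means

$$\bar g^{\,2}+\|\bar f-\tau\|^2\le\eta^2.$$

**Lemma 4.** *Suppose that $S$ serves a gadget.*

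1. *$|S\cap\mathrm{pool}|\le1.05\,|S\cap Y|$.*
2. *For all but at most $(18r\eta)^2$ indices $i\in[r]$, there is a probe $w_i\in S$, adjacent to all of $W_1\cup\dots\cup W_i$, whose profile is at $\ell_\infty$ distance $\delta_i<1/6$ from $c_i$. These probes are distinct, and $\sum_i\delta_i\le3r\eta$.*

*Proof.* Within $\Gamma(v)$, only balancers can have $f_*>0$, since only they have bulk neighbors. The stored balancers of the gadget share one profile $y$. We have $\bar f_*\ge1/18-\eta\ge1/24$ and $f_*\le1/6$. So $f_*(y)>0$, and balancers form at least a quarter of $\Gamma(v)\cap S$. It follows that $\|y-c_*\|_\infty=g(y)\le4\eta$. Thus $y(*)\ge0.49$, which gives (1).

Each $i\in[r]$ with $\bar f_i=0$ contributes at least $(18r)^{-2}$ to $\|\bar f-\tau\|^2$. For every other $i$, choose $w_i\in\Gamma(v)\cap S$ with $f_i>0$. These nodes are distinct and are not balancers, because the supports of the $f_i$ are disjoint. Coordinate $i$ of the profile of $w_i$ exceeds $1/3$, so $w_i$ is a probe $u_j$ with $j\ge i$. Finally, $\delta_i$ is the value of $g$ at $w_i$, so $\sum_i\delta_i\le(2r+1)\bar g\le3r\eta$. ∎

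Let $a_0$ be the number of stored probes of the gadget, and let $a_j=|S\cap W_j|$. Coordinates $0,\dots,i$ of the profile of $w_i$ are proportional to $a_0,\dots,a_i$.

Now take a $K$-device assignment of load at most $pN$ and error at most $\varepsilon$. Targets form at least $1/40$ of the nodes, so at least half of them have a prediction of at most $80\varepsilon$. A prediction is a convex combination of device outputs. Hence at least half of the gadgets are served, and **one stored set $S$ serves at least $n/(2K)$ gadgets**.

This set has density at most $10p/9$ in the bulk. By (P), some gadget that it serves has $|S\cap Y|\le11pm/9$. Lemma 4 then gives

$$|S\cap\mathrm{pool}|\le1.3\,pm.\tag{1}$$

### D. Halving the memory

Take $p=1/2$, $Q=2$ and $r=\lfloor1/(180\eta)\rfloor$. In a served gadget, Lemma 4 has no exceptional index. Hence $a_0=r$ and $\sum_i\delta_i\le1/60$. The profile of $w_i$ gives

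$$\frac{a_i}{a_{i-1}}\ge\frac{1/2-\delta_i}{1/4+\delta_i}\ge2(1-6\delta_i).$$

Multiplying these inequalities shows that $a_i\ge0.9\,r2^i=0.9|W_i|$ for every $i$.

By (1), $S$ has density at most $0.65$ in the pool. So it has density at most $0.8$ in some class $P_i$ with $i>r/8$. In a uniformly random gadget, $W_i$ is a uniform subset of $P_i$ of size $r2^i$. By Hoeffding's inequality, the fraction of gadgets that $S$ serves is at most

$$\exp(-r2^i/50)\le\exp(-2^{r/8}).$$

Therefore $K\ge\frac12\exp(2^{r/8})$. Since $r=\Theta(1/\varepsilon)$ and $N$ is arbitrarily large, part 2 follows.

### E. Small memory fractions

Take $r=\lfloor(36\eta)^{-2}\rfloor$ and $Q=\lceil1/(12\eta)\rceil$. In a served gadget, at most $r/4$ indices are exceptional in Lemma 4, and at most $r/4$ have $\delta_i>12\eta$. Call the other indices *good*.

For good $i$, coordinate $i$ of the profile of $w_i$ exceeds $1/3$. Every earlier coordinate is at most $1/Q+12\eta\le24\eta$. Hence $a_i\ge1$, and $a_i\ge a_j/(72\eta)$ for all $j<i$. Chaining over the at least $r/2$ good indices gives

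$$\sum_{i=1}^ra_i\ge\sigma:=\big\lceil(72\eta)^{1-r/2}\big\rceil,\qquad\ln\sigma=\Theta(\varepsilon^{-2}\ln(1/\varepsilon)).\tag{2}$$

An assignment of error at most $\varepsilon$ serves some gadget, whatever its number of devices. Thus $B_2(\varepsilon)\ge\sigma$, which completes part 4.

Put $D=\sum_i|W_i|$, which depends only on $\varepsilon$. By (1), $S$ has density at most $1.3rp$ in every class. Pick a uniformly random gadget and list each $W_i$ in random order. Any $\sigma$ specified positions all fall in $S$ with probability at most $(1.3rp)^\sigma$. By (2) and a union bound,

$$\frac1{2K}\le(1.3rpD)^\sigma.$$

For $p\le p_0(\varepsilon):=(1.3rD)^{-2}$, this gives $K\ge\frac12p^{-\sigma/2}$, which completes part 3. ∎

## V. Proof of Theorem 3

Since $3-2\sqrt2>1/6$, there are arbitrarily large 3-regular graphs $H$ with Laplacian spectral gap at least $1/6$. Let $H$ have $n$ nodes. The Rayleigh quotient of the centered indicator of $U\subseteq V(H)$ shows that at least $|U|(1-|U|/n)/6$ edges leave $U$. Let $\partial U$ be the set of nodes of $U$ with an $H$-neighbor outside $U$. Then

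$$|\partial U|\ge\frac{|U|}{18}\Big(1-\frac{|U|}n\Big).\tag{3}$$

### A. Lower bound

Add a hub $a$ adjacent to all of $H$. Give the hub feature 1 and all other nodes feature 0. Define

$$\phi_1(y)=\tfrac12\big((y-\tfrac15)_+,\,y_+\big),\qquad\phi_2(y_1,y_2)=\big((y_1)_+,\,(\tfrac1{20}-y_2)_+\big),\qquad\phi_3(y_1,y_2)=\tfrac12(y_1+y_2).$$

Any later updates are the identity. All updates are 1-Lipschitz, and all computed values are nonnegative.

In the full graph, every node of $H$ has $h^{(1)}=(0,1/10)$, and the hub has first coordinate zero. Nodes of $H$ form at least half of every closed neighborhood. Hence $h^{(2)}=0$ everywhere, and all outputs are zero.

Now fix $S$, and put $\rho=1-|S|/N$ and $U=S\setminus\{a\}$. If $a\notin S$, every output is $1/40$. If $S=\{a\}$, the output is $1/5$. In the remaining case, $|S|\le2|U|$ and $1-|U|/n\ge\rho$, so (3) gives $|\partial U|/|S|\ge\rho/36$.

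A node of $\partial U$ averages over at most four nodes, one of which is the hub. Its first coordinate is therefore at least $1/40$ after layer one, and at least $1/160$ after layer two. After layer two, the first coordinate of the hub is at least $(1/40)(\rho/36)=\rho/1440$.

Every $v\in U$ gives the hub weight at least $1/5$, so $h_v^{(3)}(S)\ge\rho/14400$. At the hub,

$$h_a^{(3)}(S)\ge\frac12\cdot\frac1{160}\cdot\frac\rho{36}\ge\frac\rho{14400}.$$

Later layers and convex combinations over devices preserve this bound. An assignment of load at most $pN$ therefore has error at least $(1-p)/14400$.

### B. Upper bound

Take any instance and put $\delta=\varepsilon/(6L)$. Choose disjoint sets $D_1,D_2$ of size $\lfloor\delta N\rfloor$, with $D_1$ uniformly random, and let $\mathcal V_k=\mathcal V\setminus D_k$. Assign $D_1$ to device 2 and all other nodes to device 1.

Let $E_v^{(l)}$ be the layer-$l$ error on device 1 for $v\in\mathcal V_1$, and set it to 2 on $D_1$. For every $v$,

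$$E_v^{(l)}\le\operatorname*{avg}_{u\in\Gamma(v)}E_u^{(l-1)}+\frac{2|\Gamma(v)\cap D_1|}{d_v}+2\cdot\mathbf 1_{v\in D_1}.$$

For $v\in\mathcal V_1$, the first term bounds the mean inherited error, because omitted nodes carry the maximal value 2. The second bounds the change in the mean of the true values.

Thus $\max_v\mathbb E\,E_v^{(l)}$ starts at no more than $2\delta$ and grows by at most $4\delta$ per layer. Some outcome has error at most $(4L+2)\delta\le\varepsilon$ and load $N-\lfloor\delta N\rfloor$. ∎

## VI. Proof of Theorem 4

Put $\rho=1-p$. To the graph of Appendix V-A, add $\lfloor\rho n/2\rfloor$ leaves adjacent only to the hub. Use features $(\sqrt5,1)$ on $H$, $(\sqrt2,0)$ on the leaves and $(2,0)$ on the hub. We divide them by 3 at the end. They are nonnegative, so the ReLU acts as the identity.

Let $|S|\le pN$ and $U=S\cap V(H)$. For large $n$ we have $|U|\le(1-\rho/3)n$, so (3) gives $|\partial U|\ge\rho|U|/54$.

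Let $v\in S$ be a leaf, and write $z_v(S)=(\zeta_1,\zeta_2)$. If $a\notin S$, this output is $(\sqrt2,0)$. Otherwise, with $s=|S|$, expanding the two layers gives

$$z_v(S)=\frac{x_v}4+\Big(\frac12+\frac1s\Big)\frac{x_a}{\sqrt{2s}}+\frac1{\sqrt2\,s}\sum_{w\in S\setminus\{a\}}\frac{x_w}{\sqrt{|\Gamma(w)\cap S|}}.\tag{4}$$

In the first coordinate, the middle term is at least $1/(\sqrt2\,s)$. Each summand is at least 1, and at least $\sqrt{5/4}$ on $\partial U$. In the second coordinate, only $U$ contributes, with summands at most $1/\sqrt2$. Therefore

$$\zeta_1\ge\frac{3\sqrt2}4+\frac{|\partial U|}{12s},\qquad\zeta_2\le\frac{|U|}{2s}.$$

Consider the linear functional $\Lambda(\zeta)=\zeta_1-\rho\zeta_2/324$. In both cases $\Lambda(z_v(S))\ge3\sqrt2/4$, and the same holds for any convex combination over devices.

For $S=\mathcal V$, formula (4) gives $\zeta_1=3\sqrt2/4+o(1)$ and $\zeta_2=n/(\sqrt{10}\,N)\ge1/5$. Hence, for large $n$,

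$$\Lambda(z_v(\mathcal V))\le\frac{3\sqrt2}4-\frac\rho{2000}.$$

The functional $\Lambda$ has norm below 2. After the features are divided by 3, every leaf thus has error at least $\rho/12000$. The leaves form at least a $\rho/4$ fraction of the nodes, so the mean error is at least $\rho^2/48000\ge10^{-5}(1-p)^2$. ∎
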